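# A short proof of local convergence of multi-agent systems to triangular patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giusti, Coraggio and di Bernardo studied planar swarms driven by a continuous virtual force that is repulsive below a desired distance and attractive above it, and is switched off beyond the maximum link length. They showed that triangular configurations are locally asymptotically stable, under the additional hypothesis that all nearby equilibria are triangular. Here we give a shorter proof, which does not need that hypothesis. Comparing signs along a single curve excludes other equilibria, and the decrease of the energy does the rest. As in the original proof, convergence means that the distance to the set of target configurations tends to zero. Under a further condition, satisfied by every force that is monotone near the desired distance, we also prove convergence to a single configuration.

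## I. Introduction

Large groups of mobile agents can arrange themselves into regular patterns through purely local interactions. A common design uses *virtual forces*: two neighbors repel when they are too close and attract when they are too far apart. One would like to guarantee that the pattern is stable while knowing little more about the force than its sign.

Such a guarantee is the main theorem of Giusti, Coraggio and di Bernardo [1, Theorem 2], which concerns triangular configurations. Their proof shows that the center of the swarm is invariant, adds a term involving the center to the energy, constructs a compact invariant component of a sublevel set, and applies LaSalle's principle. It also assumes that every equilibrium near a triangular configuration is triangular. This hypothesis is supported in [1] by numerically computed spectra for one force, together with center manifold theory. It is retained in the later treatment [2, Section 5.2].

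Related results in formation control require more regularity. A polynomial potential is treated through a center manifold in [3], and analytic potentials through the Łojasiewicz inequality in [4]. Exponential stability is obtained under nondegeneracy conditions in [5], [6]. These results do not cover all the forces allowed in [1], which may be nowhere differentiable or may vanish to infinite order at the desired distance.

In this paper we prove the theorem of [1] from one observation. Along an analytic curve leaving the target, the error of each link either stays zero or initially grows in absolute value. All restoring forces therefore do work of the same sign, and they cannot balance. Compared with [1], the proof

1. needs no hypothesis on nearby equilibria, and hence no linearization or numerical evidence;
2. uses neither the center of the swarm, nor a compact invariant set, nor LaSalle's principle;
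3. applies to every solution, which matters because a continuous force need not give uniqueness;
4. gives one stability radius for the union of all triangular configurations.

The link energy is the one used in [1], and the way we pass from it to stability is Lyapunov's classical argument. The sign comparison adapts Milnor's argument for two nonnegative polynomials [7, Corollary 3.4]. It relies on the curve selection lemma, which has long been used in rigidity theory [8]. Our contribution is to apply it to the *signs* of the forces, which satisfy polynomial conditions however irregular the force is.

## II. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(x,\Xi)$ for the distance from a point to a set.

**Definition 1 (Local asymptotic stability).** A set $\Xi$ of equilibria of an autonomous system is *locally asymptotically stable* if for every $\epsilon>0$ there is $\delta>0$ with the following property. Every maximal solution with $\operatorname{dist}(x(0),\Xi)<\delta$ is defined for all $t\ge0$ and satisfies

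1. $\operatorname{dist}(x(t),\Xi)<\epsilon$ for all $t\ge 0$;
2. $\operatorname{dist}(x(t),\Xi)\to0$ as $t\to\infty$.

In [1] the second condition is written $\lim_{t\to\infty}x(t)\in\Xi$. We give it the usual meaning for sets, which is also what LaSalle's principle yields there. The existence of a limit *point* is a further question, which the proof in [1] does not address. We prove it in the Appendix under an extra condition on the force, and do not claim it without that condition.

A *configuration* of $n\ge2$ agents is a vector $x=(x_1,\dots,x_n)\in\mathbb R^{2n}$. Fix a *desired link length* $R>0$ and a *maximum link length* $R_{\rm a}>R$. (The bound $R_{\rm a}<R\sqrt3$ of [1] will not be needed.) The *links* of $x$ are the pairs $\{i,j\}$, $i\neq j$, with $\|x_i-x_j\|\le R_{\rm a}$.

Given a configuration $x^*$, number its links $k=1,\dots,m$. For the link $k=\{i,j\}$ and any $x$, let
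$$
\ell_k(x):=\|x_i-x_j\|,\qquad q_k(x):=\tfrac12\big(\ell_k(x)^2-R^2\big).
$$
The *rigidity matrix* $M$ of $x^*$ is the Jacobian at $x^*$ of the quadratic map $q=(q_1,\dots,q_m)$.

**Definition 2 (Triangular configuration [1]).** The configuration $x^*$ is *triangular* if

- (A) it is infinitesimally rigid: $\ker M$ consists of the velocities of rigid motions of $x^*$, or equivalently $\operatorname{rank}M=2n-3$;
- (B) all its links have length $R$.

The set of triangular configurations is denoted by $\mathcal T$.

**Definition 3 (Congruent configurations).** The *congruence class* $\Gamma(x^*)$ is the closed set of configurations having the same pairwise distances as $x^*$. Equivalently, it consists of the images of $x^*$ under isometries of the plane.

Clearly $\mathcal T$ is a disjoint union of congruence classes.

A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. We use two textbook facts.

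**Theorem 1 ([9, Proposition 8.1.13 and Theorem 2.4.5]; see also [7, Lemma 3.1]).** *Let $A\subset\mathbb R^d$ be semialgebraic.*

- *(a) (Curve selection.) If $0$ is in the closure of $A$, there is a real-analytic map $\gamma:(-1,1)\to\mathbb R^d$ with $\gamma(0)=0$ and $\gamma(s)\in A$ for $0<s<1$.*
- *(b) $A$ has finitely many connected components.*

## III. Problem statement

Given a *sensing radius* $R_{\rm s}\ge R_{\rm a}$ and an *interaction function* $f:\mathbb R_{\ge0}\to\mathbb R$, the agents move according to
$$
\dot x_i=\sum_{j\ne i:\ \|x_i-x_j\|\le R_{\rm s}} f(\|x_i-x_j\|)\,\frac{x_i-x_j}{\|x_i-x_j\|},\qquad i=1,\dots,n. \tag{1}
$$
The problem is to show that a swarm starting near a triangular configuration recovers its shape.

## IV. Convergence to a triangular configuration

**Assumption 1.** The interaction function satisfies:

- (a1) $f(R)=0$;
- (a2) $f>0$ on $[0,R)$ and $f<0$ on $(R,R_{\rm a})$;
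- (a3) $f$ is continuous on $[0,R_{\rm a}]$;
- (a4) $f=0$ on $(R_{\rm a},\infty)$.

This is Assumption 1 of [1], with attraction required only below the cutoff imposed by (a4).

**Theorem 2.** *Under Assumption 1, the class $\Gamma(x^*)$ of every triangular configuration $x^*$ is a locally asymptotically stable set of equilibria of (1), in the sense of Definition 1. So is $\mathcal T$.*

*Proof.* All points of $\mathcal T$ are equilibria, by (B), (a1) and (a4). Fix $x^*\in\mathcal T$, and put
$$
\rho(x):=\operatorname{dist}(x,\Gamma(x^*)),\qquad N:=(\ker M)^\perp .
$$

*Step 1 (Gradient form).* When $\rho(x)$ is small, $x$ has the same links as $x^*$, with lengths in $(0,R_{\rm a})$. By (a4) no other pair interacts. Hence (1) reads $\dot x=-\nabla V(x)$, where
$$
V:=\sum_{k=1}^m P(\ell_k),\qquad P(z):=-\int_R^z f(y)\,dy\ \ge 0 .
$$
The function $V$ is $C^1$, and by (a1) and (a2),
$$
\nabla V=\sum_{k=1}^m\omega_k\nabla q_k,\qquad \omega_k:=-\frac{f(\ell_k)}{\ell_k},\qquad \operatorname{sign}\omega_k=\operatorname{sign}q_k. \tag{2}
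$$

Isometries of the plane preserve $\rho$, $V$, $\omega$ and $\|\nabla V\|$. When estimating these quantities at $x$, we may therefore move a point of $\Gamma(x^*)$ nearest to $x$ onto $x^*$, and assume
$$
x=x^*+u,\qquad \|u\|=\rho(x),\qquad u\in N. \tag{3}
$$
Here $u\in N$ follows from (A), since minimality of the distance makes $u$ orthogonal to the velocity of every rigid motion of $x^*$.

*Step 2 (No other equilibria).* We claim that there is $r>0$, within the range of Step 1, such that $\nabla V(x)\ne0$ whenever $0<\rho(x)\le r$.

Let $A$ be the semialgebraic set of pairs $(u,w)\in N\times\mathbb R^m$ satisfying
$$
u\neq0,\qquad \sum_{k}w_k\nabla q_k(x^*+u)=0,\qquad \operatorname{sign}w_k=\operatorname{sign}q_k(x^*+u)\ \text{ for all }k .
$$
Suppose the claim is false. By (2) and (3), $A$ then contains pairs $(u,\omega(x^*+u))$ with $u$ arbitrarily small. Since $\omega$ is continuous and $\omega(x^*)=0$, the origin is in the closure of $A$.

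Take an analytic curve $(u(s),w(s))$ as in Theorem 1(a), and let $g(s):=q(x^*+u(s))$. The inner product of the equation defining $A$ with $u'(s)$ gives
$$
\sum_{k}w_k(s)\,g_k'(s)=0,\qquad 0<s<1. \tag{4}
$$
Each $g_k$ is analytic and vanishes at $0$. Unless $g_k\equiv0$, its leading Taylor term shows that $g_kg_k'>0$, and hence $w_kg_k'>0$, for all small $s>0$. Thus (4) forces $g\equiv0$.

On the other hand, $u(s)=s^pv+O(s^{p+1})$ for some $p\geq1$ and some nonzero $v\in N$. Therefore $g(s)=s^pMv+O(s^{p+1})$ with $Mv\ne0$. This contradiction proves the claim.

*Step 3 (Stability and attraction).* For $0<a\le r$, consider the shell $S_a:=\{x:a\le\rho(x)\le r\}$. On $S_a$ we have $\nabla V\neq0$. We also have $V>0$ there, because a zero of $V\ge0$ is a critical point. By (3), every point of $S_a$ is congruent to a point of the compact set $S_a\cap\{\|x-x^*\|\le r\}$. So both $V$ and $\|\nabla V\|$ have positive infima on $S_a$.

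Given $\epsilon\in(0,r]$, use (3) and $V(x^*)=0$ to choose $\delta(\epsilon)\in(0,\epsilon)$ such that $V(x)<\inf_{S_\epsilon}V$ whenever $\rho(x)<\delta(\epsilon)$. Since
$$
\dot V=-\|\nabla V\|^2\le0, \tag{5}
$$
a solution starting in $\{\rho<\delta(\epsilon)\}$ never reaches $S_\epsilon$, and so remains in $\{\rho<\epsilon\}$. It exists for all $t\geq0$, because the vector field is continuous and bounded there.

Now let $\epsilon'\in(0,r]$ be arbitrary. The solution cannot stay in $S_{\delta(\epsilon')}$ forever, since (5) would then make $V$ negative. Hence at some time it lies in $\{\rho<\delta(\epsilon')\}$, and from then on $\rho<\epsilon'$. Thus $\rho(x(t))\to0$, and $\Gamma(x^*)$ is locally asymptotically stable.

*Step 4 (The set $\mathcal T$).* The set $\mathcal T$ is semialgebraic: for each possible set of links, Definition 2 imposes polynomial conditions on the squared distances and on the minors of $M$. As $\mathcal T$ consists of equilibria, Step 2 shows that each of its congruence classes is open in $\mathcal T$. The classes partition $\mathcal T$, so each is a union of connected components. By Theorem 1(b) there are finitely many classes, and the smallest of their radii $\delta$ works for $\mathcal T$. ∎

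**Remark 1.** Curve selection serves only to prove what [1] assumes. If nearby equilibria are granted to be triangular, they satisfy $q=0$. Step 2 then reduces to one line: $q(x^*+u)=Mu+O(\|u\|^2)\neq0$ for small nonzero $u\in N$.

**Remark 2.** The statement about $\Gamma(x^*)$ holds in any dimension. It also holds with (A) weakened to *rigidity*, meaning that every continuous motion of $x^*$ that preserves the link lengths stays in $\Gamma(x^*)$. To see this, drop $u\in N$ from (3), and in the definition of $A$ replace "$u\in N$, $u\ne0$" by "$x^*+u\notin\Gamma(x^*)$". Then $g\equiv0$ contradicts rigidity directly.

## V. Conclusions

Local asymptotic stability of triangular configurations, in the sense of Definition 1, follows from Assumption 1 alone. The signs of the forces exclude other nearby equilibria, so the link energy is a strict Lyapunov function. The argument gives no explicit estimate of the basin of attraction, for which we refer to the simulations in [1].

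## Appendix

Theorem 2 does not depend on this appendix. Here we show that the position and orientation of the swarm also settle, provided that for some $K\ge1$ and all $z'$ near $R$,
$$
|f(z)|\le K|f(z')|\quad\text{whenever $z$ lies between $R$ and $z'$.} \tag{6}
$$
Under Assumption 1, this holds if $f$ is monotone near $R$, however flat, or if $f'(R)$ exists and is negative. In particular, it holds for the Lennard-Jones function of [1], cut off at $R_{\rm a}$.

**Proposition 1.** *Let Assumption 1 and (6) hold, and let $x^*\in\mathcal T$. Every solution of (1) with $\rho(x(t))\to0$ converges to a point of $\Gamma(x^*)$.*

*Proof. Step 1 (The forces do not cancel).* We claim that $\|\nabla V\|\ge c\|\omega\|$ for some $c>0$ whenever $\rho$ is small.

Otherwise, there is a sequence of points $x^*+u\to x^*$ as in (3), with $\omega\neq0$ and $\|\nabla V\|/\|\omega\|\to0$. Pass to a subsequence along which $\omega/\|\omega\|\to\sigma$, $u/\|u\|\to v\in N$, and a fixed link $j$ has the largest value of $|q_j|$. Then $M^{\mathsf T}\sigma=0$ and $q/\|u\|\to\eta:=Mv\ne0$, so $\eta_j\ne0$. The products $\sigma_k\eta_k$ are nonnegative by (2), and their sum is $\sigma^{\mathsf T}Mv=0$. Hence $\sigma_j=0$.

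Every entry of $Mx^*$ equals $R^2$, so $M^{\mathsf T}\sigma=0$ also gives $\sum_k\sigma_k=0$. The unit vector $\sigma$ therefore has entries of both signs, and we can choose $k$ with $\sigma_k\eta_j>0$. Far along the sequence, $q_k$ and $q_j$ have the same sign and $|q_k|\le|q_j|$, so $\ell_k$ lies between $R$ and $\ell_j$. Since both lengths tend to $R$, condition (6) gives $|\sigma_k|\le K|\sigma_j|=0$ in the limit. This contradicts the choice of $k$.

*Step 2 (Finite length).* We follow the length argument of Łojasiewicz, in the form used by Kurdyka [10]. For small $h>0$, let $z_-(h)<R<z_+(h)$ be the two solutions of $P(z)=h/m$. The function $\varphi:=z_+-z_-$ is positive and $C^1$, with
$$
\varphi'(h)=\frac1m\left(\frac1{|f(z_+(h))|}+\frac1{|f(z_-(h))|}\right).
$$
Suppose that $\rho(x)$ is small and $V(x)=h>0$. Some link has $P(\ell_k)\ge h/m$, so one of the points $z_\pm(h)$ lies between $R$ and $\ell_k$. At that point, (6) gives $|f|\le K|f(\ell_k)|\le KR_{\rm a}\|\omega\|$. By Step 1,
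$$
\varphi'(V)\,\|\nabla V\|\ge c':=\frac{c}{mKR_{\rm a}} .
$$

Consider the solution from a time after which $\rho$ stays small. If $V$ reaches $0$, the solution is at rest from then on, by (5). Otherwise,
$$
-\frac{d}{dt}\varphi(V)=\varphi'(V)\|\nabla V\|^2\ge c'\|\dot x\| .
$$
As $\varphi>0$, the speed $\|\dot x\|$ is integrable. Hence $x(t)$ converges, and its limit belongs to the closed set $\Gamma(x^*)$. ∎
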